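# Minimax Regret for Multiplayer Combinatorial Bandits with Private Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial bandits in which each of $M$ players controls $K$ arms and only the joint actions in a known set $\mathcal F$ earn a reward. Under reward asymmetry (public actions, private reward samples), the previous regret bound was $O(MK+|\mathcal F|+K^2M^{3/2}\sqrt{T\log T}+M^2)$. We give a deterministic algorithm whose regret on every $\mathcal F$ is
$$O\Big(MK+M\big(K^2T/\log(K+1)\big)^{1/3}+\sqrt{MKT}\Big).$$
At long horizons this is a factor $\sqrt M$ below the minimax regret of an ordinary centralized semi-bandit learner. The cube-root term is the cost of signaling, and we show that it is necessary. For $K=1$, the minimax regret is $\Theta(MT^{1/3}+\sqrt{MT})$ for all $M\ge2$ and $T\ge1$. For general $K$, the bound is optimal up to an absolute constant when $T\ge K\max\{1,\log^3M\}$, and up to a factor $O(\log^{1/3}M)$ for all $T\ge K$.

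**Keywords:** multiplayer bandits, combinatorial semi-bandits, information asymmetry, minimax regret, distributed estimation.

## 1 Introduction

A bandit learner has to estimate the value of its options while it is being paid for choosing among them. In the combinatorial version (Gai et al., 2012), an option is a set of arms, and its reward is the sum of their rewards. Suppose a set contains at most $M$ out of $MK$ arms and the reward of each chosen arm is observed. The worst-case minimax regret is then of order $M\sqrt{KT}$ (Audibert et al., 2014; Kveton et al., 2015).

Information asymmetric bandits (Chang et al., 2022) divide the decision among players who see different things. The paper *Multiplayer Combinatorial Bandits Under Information Asymmetry*, cited below as [MCB], combines the two models. Its main results bound the regret by $12K^2M^{3/2}\sqrt{T\log T}$ plus an additive term. That term is $M$ when actions are hidden, and $MK+|\mathcal F|+M^2$ when rewards are private. The paper asks whether $M^{3/2}$ is tight, whether the possibly exponential term $|\mathcal F|$ is needed, and whether signaling has an inherent cost.

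Private rewards can also help. If $M$ radios measure the same channel independently, together they hold $M$ times as much data as any one of them. To share the data they have to depart from the agreed allocation, and one departure can wipe out the reward of the whole network. This leads to our question: *how much can the players gain from each other's samples when every message is paid for in regret?*

**Our Contribution** We determine this trade-off and answer the three questions of [MCB].

**(1) Regret below the single-learner rate:** With private rewards we obtain the bound in the abstract (Theorem 10). It depends on neither $|\mathcal F|$ nor $\log T$. For $T\ge M^3K$, it improves the leading term of [MCB] by a factor of order $MK^{3/2}\sqrt{\log T}$ and the rate $M\sqrt{KT}$ by a factor of order $\sqrt M$.

**(2) A lower bound on the cost of signaling:** For $K=1$ the minimax regret is $\Theta(MT^{1/3}+\sqrt{MT})$ (Theorem 6). The lower bound covers all strategies, including those that use shared randomness or encode messages in their timing. A learner holding everyone's samples has minimax regret $\Theta(M+\sqrt{MT})$, so decentralization can cost a factor of order $M^{1/3}$.

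**(3) Optimism with few updates:** Our algorithm refreshes its estimates only $O(K^{1/4}\log(2T))$ times, which lets many players signal in the same round. It treats an arm pessimistically while the arm awaits an update. We show that the arm's earlier optimism pays for this.

## 2 Related Works

**Combinatorial Bandits** Kveton et al. (2015) give nearly matching bounds for stochastic semi-bandits, and Audibert et al. (2014) obtain the rate without logarithms for bounded rewards. Our bonuses follow the idea of MOSS (Audibert and Bubeck, 2009), which Ye et al. (2025) adapt to semi-bandits. Pessimistic values for pending observations have been used in Bayesian optimization (Verma et al., 2022).

**Cooperative Multiplayer Bandits** The closest work is [MCB], whose model we use. Chang et al. (2022) observed that players with common rewards can all simulate one deterministic learner. Signaling through actions appears in Boursier and Perchet (2019) and, for private rewards, in Chang and Lu (2023). Shi et al. (2021) send quantized estimates whenever an arm's count doubles, and obtain regret $O(M\sqrt{KT\log T})$ for matchings in a collision model. We also use doubling. Parada et al. (2026) pool private samples through continuous actions in order to estimate a Lipschitz constant. When a separate channel is available, Wang et al. (2020) and Amani et al. (2023) study how much communication pooling requires. In those two works, messages do not count toward regret.

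**Distributed Estimation** Our estimator first locates a mean and then refines it with threshold queries, as in Cai and Wei (2024) and Lau and Scarlett (2026). Our lower bounds use the Fisher information inequality of Barnes and Özgür (2021), and the truncation and direct-sum approach of Braverman et al. (2016). We prove the versions that we need. The new step is to bound the entropy of the whole action sequence by the regret.

## 3 Preliminaries

There are $M\ge2$ players and a known horizon $T$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Logarithms are natural unless marked otherwise.

**Problem Structure** In each round, player $m$ chooses $a_m\in\{0,\dots,K\}$, where $0$ means abstaining. The choices are simultaneous. An *arm* is a pair $i=(m,k)\in[M]\times[K]$, and we identify a joint action $\vec a$ with the set of at most $M$ arms that it pulls. Arm $i$ has an unknown 1-subGaussian distribution $\mathcal D_i$ with mean $\mu_i\in[0,1]$. All draws are independent.

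The players know a nonempty feasible set $\mathcal F\subseteq\{0,\dots,K\}^M$. A feasible action has mean reward $\mu_{\vec a}=\sum_{i\in\vec a}\mu_i$. An infeasible action has reward $\mu_{\vec a}=0$ and produces no samples. Fix an optimal feasible action $\vec a^{\star}$, with mean $\mu^*$.

**Information Asymmetry** The three feedback models are as follows.

- **Problem A.** Actions are hidden. All players see the same sample of each pulled arm.
- **Problem B.** The joint action is public after each round. Every player receives its own independent sample of each pulled arm.
- **Problem C.** Actions are hidden, and a player sees only the reward of its own arm.

**Coordination Mechanism** The players may agree on a strategy before play starts, including a rule for breaking ties in $\mathcal F$. They have no communication channel afterwards. Our algorithms are deterministic, while our lower bounds allow shared and private randomness.

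**Remark 1** *The definition of Problem A in [MCB] mentions only the total reward, but its Algorithms 1 and 4 read each arm's reward. We follow those algorithms. We take means in $[0,1]$, as in its experiments. A signaling round can then cost up to $M$, and we charge this cost in full.*

**Problem Variants** The *0–1 problem* is the case $K=1$. The *joint arm problem* allows any $K$.

**Regret** The regret is $R_T=\mathbb E\sum_{t\le T}(\mu^*-\mu_{\vec a_t})$, and each summand lies in $[0,M]$. For Problem B, define
$$R_B^*(M,K,T)=\max_{\mathcal F}\ \inf_{\text{strategies}}\ \sup_{(\mathcal D_i)}R_T ,$$
and define $R_A^*$ and $R_C^*$ in the same way.

## 4 The 0–1 Problem

We state the algorithms and lemmas of this section for general $K\le T$, so that Section 5 can reuse them.

### 4.1 Problem A: Information Asymmetry in Actions

With common samples, the players can run copies of one deterministic learner. We design a learner that updates rarely, because updates will be expensive in Problem B.

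Given an accuracy parameter $\epsilon>0$, put $\tau=T/K$ and $x_j=\tau2^{-j}$. Define the bonuses
$$b_0=1+\epsilon\tau^{11/12},\qquad b_j=\epsilon\max\{x_j^{1/2},x_j^{11/12}\}\quad(j\ge1).\tag{1}$$
Let $\lambda=K^{1/4}$ and $\eta=1/(12\lambda)$. The *update times* are
$$t_1=1,\qquad t_{r+1}=t_r+1+\lfloor\eta t_r\rfloor.\tag{2}$$

#### 4.1.1 Algorithmic idea

Each arm has a level $j$ and an estimate known to all players. The arm is *open* until it has collected a block of $2^{j+1}$ fresh pulls. It is then *waiting* until the next update time, when the block is turned into a new estimate. Open arms have optimistic indices, and waiting arms have pessimistic ones.

---
**Algorithm 1** `WaitingUCB`

**Require:** $T$, $\mathcal F$, $\epsilon$, and an update rule

1. Make every arm $i$ open, with level $j_i=0$, estimate $\widehat\mu_{i,0}=0$ and an empty block.
2. For each *learning round* $t=1,\dots,T$:
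   - Set $U_i(t)=\widehat\mu_{i,j_i}+2b_{j_i}$ for open arms and $U_i(t)=\widehat\mu_{i,j_i}-\lambda b_{j_i}$ for waiting arms.
   - Play an action $\vec a_t\in\mathcal F$ maximizing $\sum_{i\in\vec a}U_i(t)$.
   - Discard the samples of waiting arms. Add those of each open arm $i\in\vec a_t$ to its block. If the block now covers $2^{j_i+1}$ pulls, mark $i$ as waiting.
   - If $t$ is an update time, process every waiting arm $i$: compute $\widehat\mu_{i,j_i+1}$ from its block, increase $j_i$ by one, empty the block and reopen the arm.

---

An update may insert *signaling rounds*, which do not advance $t$. We analyze a run with $T$ complete learning rounds. Cutting it off at the true horizon can only reduce the regret.

Let $e_{i,j}=|\widehat\mu_{i,j}-\mu_i|$ if this estimate is ever formed, and let $e_{i,j}=0$ otherwise.

**Lemma 2** *Suppose that for all arms $i$ and all $j\ge1$,*
$$\mathbb E\,e_{i,j}^4\le C\epsilon^4\max\{x_j^2,x_j^{8/3}\}.\tag{3}$$
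*Then the expected regret of the learning rounds is $O(MK+MT\epsilon)$.*

The proof is in Appendix A. Its main point concerns an optimal arm that starts waiting at time $t$ and level $j$. The arm has carried a spare bonus of at least $b_j$ for most of the first $t$ rounds. It waits for at most $\eta t$ rounds, at a cost of about $\lambda b_j$ per round, and the spare bonus covers this cost.

Using the block average as the update rule gives the usual semi-bandit rate. This rate is not new, and we record it as a benchmark.

**Proposition 3** *For all $M\ge2$ and $T\ge1$, we have $R_A^*(M,1,T)\asymp M\sqrt T$.*

### 4.2 Problem B: Information Asymmetry in Rewards

In Problem B each block exists in $M$ independent copies. The players must decide how many copies to pool, and they must all arrive at the same estimate.

#### 4.2.1 Signaling-based pooling

In a signaling round, every player can broadcast $\ell=\lfloor\log_2(K+1)\rfloor$ bits through its choice of action. We pool more copies at higher levels. Set
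$$n_j=\min\big\{M,\lceil(2^j\ell^2)^{1/3}\rceil\big\},\qquad \epsilon=(M\tau)^{-1/2}+\tau^{-2/3}\ell^{-1/3}.\tag{4}$$

---
**Algorithm 2** `PooledWaitingUCB`

Run Algorithm 1 with $\epsilon$ from (4) and the following update rule. For an arm moving to level $j$, write $n=n_j$ and $N=2^{j-1}$.

1. **Assign.** Go through the waiting arms in a fixed order. Give each arm the next $n$ players in cyclic order as its *reporters*. Then give each arm in turn a *locator*, chosen as a player with the fewest bits assigned so far in this update. A reporter will send 2 bits and a locator $j$ bits.
2. **Locate.** The locator averages the first $N$ samples of its block. It broadcasts the nearest point $\nu$ of the grid $\{0,2^{-j},\dots,1-2^{-j}\}$.
3. **Report.** Let $u_r=\log\frac{n+1}{n+1-r}$ for $0\le r\le n$. Reporter $r\in[n]$ computes the average $\bar X_r$ of its last $N$ samples and sets $Y_r=\sqrt N(\bar X_r-\nu)$. It broadcasts $S_r=\operatorname{sgn}(Y_r)\mathbf 1\{|Y_r|\ge u_r\}$.
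4. **Combine.** Every player sets $\widehat\mu_{i,j}=\nu+N^{-1/2}\sum_{r=1}^n(u_r-u_{r-1})S_r$.

Step 2 is completed for all waiting arms before Step 3 begins. Within each step the players transmit in parallel, padding with zeros.

---

The assignments and message lengths depend only on public information. All players therefore hold the same levels, estimates and indices at all times.

**Lemma 4** *The estimates of Algorithm 2 satisfy $\mathbb E\,e_{i,j}^4\le C(2^jn_j)^{-2}$, and hence satisfy (3).*

**Lemma 5** *Algorithm 2 uses at most $C(K^2T/\ell)^{1/3}$ signaling rounds.*

These lemmas give the upper bound in our first main theorem.

**Theorem 6** *For all $M\ge2$ and $T\ge1$,*
$$R_B^*(M,1,T)\asymp MT^{1/3}+\sqrt{MT}.$$
*Algorithm 2 attains the upper bound on every feasible set.*

The proof is in Appendix C, and the rate can be understood as follows. Pooling $n$ copies reduces the learning regret to $M\sqrt{T/n}$. It takes about $Mn$ bits, which occupy $n$ signaling rounds and cost $Mn$. The best choice is $n=\min\{M,T^{1/3}\}$.

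For the lower bound, we split the players into pairs and require exactly one member of each pair to pull. Once the means are fixed, any action that cannot be predicted from the public history risks infeasibility. For $T\le M^3$, a strategy with regret $R$ can therefore reveal only $O(R)$ bits about its private samples. This amounts to pooling $O(R/M)$ copies per arm, which forces $R\gtrsim M\sqrt{TM/R}$.

**Remark 7 (Cost of decentralization)** *A central learner that sees all $M$ copies has minimax regret $\asymp M+\sqrt{MT}$ when $K=1$. The upper bound is Lemma 2 with pooled averages and $\epsilon=(MT)^{-1/2}$, and the lower bound is Lemma 12. Decentralization thus costs an unbounded factor when $1\ll T\ll M^3$. The factor is of order $M^{1/3}$ at $T=M$, and it is bounded for $T\ge M^3$.*

### 4.3 Problem C: Information Asymmetry in Actions and Rewards

No comparable guarantee is possible when players see only their own rewards.

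**Proposition 8** *For all $M\ge3$, $K\ge1$ and $T\ge1$, we have $R_C^*(M,K,T)\ge\lfloor M/3\rfloor T/2$.*

**Proof:** Form $\lfloor M/3\rfloor$ triples. Require each triple to play $(1,0,0)$ or $(0,1,1)$, and any remaining players to abstain. In the first instance, the three arms of every triple have deterministic rewards $(1,0,0)$. In the second they have rewards $(0,1,0)$.

The third player of a triple always observes zero, so its actions have the same law in both instances. In a given round, the triple can earn its optimal reward of 1 in the first instance only if that player abstains, and in the second only if it pulls. The two regrets therefore sum to at least $\lfloor M/3\rfloor T$. $\square$

Both instances have minimum gap 1. The polylogarithmic bounds in Theorems 7 and 12 of [MCB] therefore need richer feedback or a further assumption on the rewards.

## 5 The Joint Arm Problem

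We now allow any $K$. If $T\le K$, then $R_A^*\asymp R_B^*\asymp MT$ by Lemma 12, so we assume $T\ge K$.

### 5.1 Problem A: Information Asymmetry in Actions

The benchmark is again the centralized semi-bandit rate.

**Proposition 9** *For $M\ge2$ and $T\ge K$, we have $R_A^*(M,K,T)\asymp M\sqrt{KT}$.*

### 5.2 Problem B: Information Asymmetry in Rewards

A larger $K$ means more arms to report, and also more bits per signaling round. Both effects appear in the quantity
$$\Psi=M\Big(\frac{K^2T}{\log(K+1)}\Big)^{1/3}.$$

**Theorem 10** *Let $M\ge2$ and $T\ge K$. On every feasible set, Algorithm 2 satisfies*
$$R_T\le C\big(MK+\Psi+\sqrt{MKT}\big).\tag{5}$$
*Conversely,*
$$R_B^*(M,K,T)\ge c\Big(MK+\min\big\{\Psi,\ M\sqrt{KT/\log M}\big\}+\sqrt{MKT}\Big).\tag{6}$$
*In particular, if also $T\ge K\log^3M/\log^2(K+1)$ or $T\ge K\log^3M$, then*
$$R_B^*(M,K,T)\asymp MK+\Psi+\sqrt{MKT}.$$
*For all $T\ge K$, the two bounds are within a factor $O\big(1+(\log M/\log(K+1))^{1/3}\big)$.*

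The proof is in Appendix D. By the last statement, the rate is also tight at every horizon when $M$ is at most a fixed power of $K+1$. The algorithm never enumerates $\mathcal F$: each player needs one linear maximization over $\mathcal F$ per learning round.

## 6 Conclusions and Future Work

At long horizons, private samples with public actions give a minimax regret smaller than that of common samples by a factor $\sqrt M$. Sharing the samples costs a cube-root term that does not depend on $|\mathcal F|$, and this term is necessary in the worst case.

The bounds match up to constants at every horizon in the 0–1 problem. For growing $K$, a gap of at most $O(\log^{1/3}M)$ remains when $T<K\log^3M/\log^2(K+1)$. Other open problems are to determine the signaling cost of each individual feasible set and to find natural assumptions under which Problem C is learnable.

## A Lemmas for the Upper Bounds

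### A.1 Proof of Lemma 2

**Proof:** We begin with two estimates. We have $e_{i,0}\le1\le b_0$, and $(e-b)^+\le e^4/b^3$ for $e\ge0$ and $b>0$. So (1) and (3) give, for every $\rho\ge1$,
$$\mathbb E\sum_{j\ge0}(e_{i,j}-\rho b_j)^+\le\frac{C\epsilon}{\rho^3}\sum_{j\ge1}\min\{x_j^{1/2},x_j^{-1/12}\}\le\frac{C\epsilon}{\rho^3}.\tag{7}$$

Let $j_i(t)$ be the level of arm $i$ in round $t$. Let $s_{i,j}$ count the learning rounds with $j_i(t)\le j$, and let $p_{i,j}$ count those in which $i$ is waiting at level $j$. Suppose the block collected at level $j$ is completed in round $s\in(t_r,t_{r+1}]$. Then $s_{i,j}\ge s$, and the arm waits for at most $t_{r+1}-s\le\eta t_r$ rounds. Hence
$$p_{i,j}\le\eta s_{i,j}\le\eta T.\tag{8}$$

Since $\vec a_t$ maximizes the total index,
$$\mu^*-\mu_{\vec a_t}\le\sum_{i\in\vec a^\star}(\mu_i-U_i(t))+\sum_{i\in\vec a_t}(U_i(t)-\mu_i).\tag{9}$$

**Optimal arms.** Fix $i\in\vec a^\star$ and put $v_i=\sum_j(e_{i,j}-b_j)^+$. In every round,
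$$\mu_i-U_i(t)\le v_i-b_{j_i(t)}+(\lambda+2)\,b_{j_i(t)}\mathbf 1\{i\text{ is waiting}\}.$$
By (8), $\lambda+2\le3\lambda$ and $b_{j+1}\le2^{-1/2}b_j$, the last term sums over $t$ to
$$(\lambda+2)\sum_jb_jp_{i,j}\le\frac14\sum_jb_js_{i,j}=\frac14\sum_t\sum_{j\ge j_i(t)}b_j\le\sum_tb_{j_i(t)}.$$
Thus $\sum_t(\mu_i-U_i(t))\le Tv_i$. By (7), the first sum in (9) contributes at most $CMT\epsilon$ in expectation.

**Pulls of waiting arms.** Such a pull at level $j$ contributes at most $(e_{i,j}-\lambda b_j)^+$ to the second sum. By (7) and (8), the expected total is at most $MK\cdot\eta T\cdot C\epsilon\lambda^{-3}$. This is $O(MT\epsilon)$ because $\lambda^4=K$.

**Pulls of open arms.** An arm has at most $2^{j+1}$ such pulls at level $j$, and each contributes at most $e_{i,j}+2b_j$. By (3), $\mathbb Ee_{i,j}\le Cb_j$. The levels with $2^j\le\tau$ therefore contribute at most
$$CMK\Big(b_0+\epsilon\tau\sum_{j:\,x_j\ge1}x_j^{-1/12}\Big)\le C(MK+MT\epsilon).$$
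At the other levels $b_j\le\epsilon$, so a pull contributes at most $3\epsilon+e_{i,j}^4/\epsilon^3$. There are at most $MT$ pulls in all. These levels contribute at most
$$3MT\epsilon+CMK\epsilon\sum_{j:\,x_j<1}2^jx_j^2\le CMT\epsilon .$$
Adding the contributions proves the lemma. $\square$

### A.2 Proof of Lemma 4

**Proof:** Condition on the public history at the start of the update that forms $\widehat\mu_{i,j}$. This history determines the locator and the reporters. No earlier action depends on the block being processed, so its samples are still independent with law $\mathcal D_i$.

Let $\bar X_0$ be the locator's average, and put $W_r=\sqrt N(\bar X_r-\mu_i)$ for $0\le r\le n$. These variables are centered and 1-subGaussian. They are independent, because the reporters are distinct and the locator uses the other half of its block. Since $\mu_i\in[0,1]$, we have $|\nu-\mu_i|\le|\bar X_0-\mu_i|+2^{-j}$. Hence $|Y_r|\le|W_r|+|W_0|+1$ and $\mathbb Ee^{4|Y_r|}\le C$.

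Put $h_r=u_r-u_{r-1}$. Then
$$h_r\le\frac1{n+1-r}=\frac{e^{u_r}}{n+1},\qquad\text{so}\qquad |h_rS_r|\le\frac{e^{|Y_r|}}n.\tag{10}$$
Let $\psi(y)=\operatorname{sgn}(y)\sum_rh_r\mathbf 1\{|y|\ge u_r\}$. We claim that
$$|\psi(y)-y|\le2e^{|y|}/n.\tag{11}$$
If $u_{r-1}\le|y|<u_r$, the error is at most $h_r$, and $e^{u_r}\le2e^{u_{r-1}}\le 2e^{|y|}$. If $|y|\ge u_n$, the error is $|y|-u_n\le e^{|y|-u_n}=e^{|y|}/(n+1)$. This proves (11).

Given $\nu$, the variables $Y_1,\dots,Y_n$ are i.i.d. with mean $\sqrt N(\mu_i-\nu)$. Writing $\xi_r=h_rS_r-\mathbb E[h_rS_r\mid\nu]$, we get
$$\sqrt N(\widehat\mu_{i,j}-\mu_i)=\sum_{r=1}^n\xi_r+\mathbb E[\psi(Y_1)-Y_1\mid\nu].$$
Let $A=\mathbb E[e^{4|Y_1|}\mid\nu]$. Given $\nu$, the $\xi_r$ are independent and centered, and by (10) their fourth moments are at most $16A/n^4$. Their sum therefore has fourth moment at most $48A/n^2$. By (11), the fourth power of the remaining term is at most $16A/n^4$. Taking expectations gives $\mathbb Ee_{i,j}^4\le C(Nn)^{-2}$.

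Finally, (4) gives
$$(2^jn_j)^{-2}\le\max\{(M\tau)^{-2}x_j^2,\ \tau^{-8/3}\ell^{-4/3}x_j^{8/3}\}\le\epsilon^4\max\{x_j^2,x_j^{8/3}\},$$
which proves (3). $\square$

### A.3 Proof of Lemma 5

**Proof:** Moving an arm to level $j$ takes $j+2n_j\le C(2^j\ell^2)^{1/3}$ bits. Let $P_i$ be the number of learning rounds that pull arm $i$. Every level $j\ge1$ that it reaches has $2^j\le P_i$, and $\sum_iP_i\le MT$. By a geometric sum and concavity, the total number of bits is at most
$$C\ell^{2/3}\sum_iP_i^{1/3}\le C\ell^{2/3}MK\tau^{1/3}.$$

Consider an update with $B$ bits, and put $L=2+\log_2T$. After the reporters are assigned, the players' loads differ by at most 2. Each locator message has at most $L$ bits and goes to a least loaded player. The final loads thus differ by at most $L$, and each is at most $B/M+L$. Steps 2 and 3 together take at most $B/(M\ell)+L+1$ rounds each.

Since $t_{r+1}\ge(1+\eta)t_r$, there are at most $1+24K^{1/4}\log T$ updates. The number of signaling rounds is therefore at most
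$$CK(\tau/\ell)^{1/3}+CK^{1/4}\log^2(2T).$$
The first term equals $C(K^2T/\ell)^{1/3}$. It absorbs the second, because $K^2/\ell\ge K$ and $\log^2(2T)\le CT^{1/3}$. $\square$

## B Lemmas for the Lower Bounds

**The instances.** Put $q=K+1$ and $G=\lfloor M/2\rfloor\ge M/3$. Let $\mathcal F_0$ consist of the actions with
$$a_{2g-1}+a_{2g}=K\quad\text{for all }g\in[G],$$
and with $a_M=0$ if $M$ is odd. Pair $g$ has $q$ *options* $(k,K-k)$, indexed by $k\in\{0,\dots,K\}$.

The *marked arm* of option $k$ is arm $k$ of player $2g-1$ if $k\ge1$, and arm $K$ of player $2g$ if $k=0$. A feasible action pulls this arm exactly when pair $g$ takes option $k$. Let $N_{g,k}$ count the feasible rounds in which that happens.

For $\theta\in[-\frac14,\frac14]^{G\times q}$, give this marked arm the law $\mathcal N(\frac12+\theta_{g,k},1)$. Give all unmarked arms the law $\mathcal N(0,1)$. An infeasible round then costs $\mu^*\ge G/4\ge M/12$.

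**Conventions.** Fix a strategy, and let $R$ be the supremum of its regret over these instances. Whenever we choose a prior on $\theta$, we then fix the strategy's random seeds so that its average regret is still at most $R$. We write $R(\theta)$ for the regret of the resulting deterministic strategy.

Draw in advance a *tape* of $T$ samples for each player and arm. The $s$-th feasible pull of the arm reveals entry $s$ to that player. In Problem A, the players share one tape per arm. Let $P_\theta$ be the law of the tapes. The *transcript* $\Pi=(\vec a_1,\dots,\vec a_T)$ is a function of the tapes.

### B.1 Planted arms

We adapt the standard argument of Auer et al. (2002). Let $0<\Delta\le1/4$ and $N=\lfloor3T/(2q)\rfloor$. Under the *planted prior*, the rows of $\theta$ are independent. Each row is zero with probability $1/2$. Otherwise it has a single nonzero entry $\Delta$ in a uniformly random position.

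Suppose row $g$ of $\theta$ is zero. Obtain $Q_{\theta,g,k}$ from $P_\theta$ by adding $\Delta$ to the first $N$ entries of every tape of the marked arm $(g,k)$. Let $\beta_{g,k}(\theta)$ be the total variation distance between the laws of $\Pi$ under $P_\theta$ and $Q_{\theta,g,k}$. Let $\bar\beta$ be its average when $(g,k)$ is uniform and $\theta$ is drawn from the prior conditioned on row $g$ being zero.

**Lemma 11** *If $\bar\beta\le1/6$, then $R\ge M\Delta T/144$.*

**Proof:** Let $E_{g,k}=\{N_{g,k}\le N\}$. Since $\sum_kN_{g,k}\le T$, this event always holds for at least a third of the indices $k$.

The event $E_{g,k}$ does not depend on the entries after the $N$-th on the tapes of the marked arm $(g,k)$. So, in the instance obtained from $\theta$ by planting $\Delta$ at $(g,k)$, its probability is
$$Q_{\theta,g,k}(E_{g,k})\ge P_\theta(E_{g,k})-\beta_{g,k}(\theta).$$
The regret is at least the sum of $\Delta\,\mathbb E(T-N_{g,k})$ over the planted entries. On $E_{g,k}$ we have $T-N_{g,k}\ge T/4$. Averaging over the prior gives
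$$R\ge\frac G2\cdot\frac{\Delta T}4\Big(\frac13-\bar\beta\Big)\ge \frac{M\Delta T}{144}.\qquad\square$$

**Lemma 12** *In Problems A and B, $R\ge M\min\{T,K\}/1152$. If $T\ge K$, then $R\ge M\sqrt{KT}/576$ in Problem A and $R\ge\sqrt{MKT}/576$ in Problem B. The bounds for Problem B also hold for a central learner that sees every player's samples.*

**Proof:** Apply Lemma 11 with $\Delta=1/4$ to the first $\min\{T,\lceil K/2\rceil\}$ rounds. For that horizon $N=0$, so $\bar\beta=0$. This gives the first bound.

Now let $T\ge K$. Let $n$ be the number of tapes per arm, so $n=1$ in Problem A and $n=M$ in Problem B. Pinsker's inequality for the tapes gives $\bar\beta\le\Delta\sqrt{nN}/2$. This is below $1/6$ when $\Delta=\frac14\sqrt{K/(nT)}$, and Lemma 11 applies. Nothing here uses decentralization. $\square$

### B.2 Regret limits information

The rest of this appendix concerns deterministic strategies in Problem B.

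**Lemma 13** *Under $P_\theta$, the tapes of different players are independent conditionally on any prefix of $\Pi$.*

**Proof:** Fix a candidate prefix. The event that it occurs is the intersection, over $m$, of the events that player $m$ takes its prescribed actions when the earlier joint actions are as prescribed. The $m$-th event depends only on the tapes of player $m$. Conditioning a product measure on a product set gives a product measure. $\square$

**Lemma 14** *If $T\le M^3K$, the entropy of the transcript under $P_\theta$ satisfies*
$$H_\theta(\Pi)\le\log2+96R(\theta)\log q.$$

**Proof:** Condition on the actions before round $t$. By Lemma 13, $\vec a_t$ has a product law $\bigotimes_mp_m$. Let $p_m^*=\max_kp_m(k)$, and let $\rho$ be the conditional probability that $\vec a_t$ is infeasible. Pair $g$ meets its constraint with probability
$$\sum_kp_{2g-1}(k)\,p_{2g}(K-k)\le\min\{p_{2g-1}^*,p_{2g}^*\}\le\sqrt{p_{2g-1}^*p_{2g}^*}.$$
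An unpaired player abstains with probability at most $\sqrt{p_M^*}$. Multiplying gives $\prod_mp_m^*\ge(1-\rho)^2\ge1-2\rho$.

Predict each $\vec a_t$ by its most likely value given $\theta$ and the earlier actions, breaking ties by a fixed rule. The prediction fails with conditional probability at most $2\rho$. Let $D$ be the number of failures. Each infeasible round costs at least $M/12$, so $\mathbb ED\le24R(\theta)/M$.

The times of the failures and the actions taken at those times determine $\Pi$. Hence at most $(Tq^M)^d$ transcripts have $D=d$, and the weights $\frac12(2Tq^M)^{-D}$ sum to at most 1. Gibbs' inequality gives
$$H_\theta(\Pi)\le\log2+\mathbb ED\cdot\log(2Tq^M).$$
Finally, $M^3\le q^{2M}$ and $2K\le q^M$, so $2Tq^M\le q^{4M}$. $\square$

For an integer $1\le N\le T$, let $W^m_{g,k}$ be the standardized sum of the first $N$ entries on player $m$'s tape for the marked arm $(g,k)$. Under $P_\theta$ these variables are independent standard normals. Define the sum of mutual informations
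$$I_{g,k}(\theta)=\sum_{m=1}^MI_\theta(W_{g,k}^m;\Pi).$$
By independence, $\sum_{g,k}I_{g,k}(\theta)\le H_\theta(\Pi)$. Lemma 12 gives $R\ge1/576$. So if $T\le M^3K$, Lemma 14 shows that for any prior, with the seeds fixed as above,
$$\mathbb E_{\theta\sim\text{prior}}\sum_{g,k}I_{g,k}(\theta)\le C_0R\log q,\qquad C_0=672.\tag{12}$$

The next lemma is a form of the inequality of Barnes and Özgür (2021).

**Lemma 15** *Let $f$ be $\sigma$-Lipschitz with mean zero under $\mathcal N(0,1)$. Under $P_\theta$, put $Z_m=\mathbb E[f(W^m_{g,k})\mid\Pi]$. Then*
$$\mathbb E\Big(\sum_mZ_m\Big)^2=\mathbb E\sum_mZ_m^2\le2\sigma^2I_{g,k}(\theta).$$

**Proof:** Write $W^m=W^m_{g,k}$. For $m\ne m'$, Lemma 13 gives $\mathbb E[Z_mZ_{m'}]=\mathbb E[f(W^m)f(W^{m'})]=0$. This proves the equality.

Gaussian concentration states that $\mathbb Ee^{sf(W^m)}\le e^{s^2\sigma^2/2}$ for all real $s$ (Boucheron et al., 2013, Theorem 5.5). Let $d_m(\Pi)$ be the Kullback–Leibler divergence of the conditional law of $W^m$ from $\mathcal N(0,1)$. The Donsker–Varadhan inequality gives $sZ_m\le d_m(\Pi)+s^2\sigma^2/2$. Optimizing over $s$ yields $Z_m^2\le2\sigma^2d_m(\Pi)$. Take expectations and sum over $m$. $\square$

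## C Proofs for the 0–1 Problem

Proposition 3 is the case $K=1$ of Proposition 9. Here we prove Theorem 6.

**Proof:** **Upper bound.** For $K=1$, (4) gives $MT\epsilon=\sqrt{MT}+MT^{1/3}$. By Lemmas 2 and 4, the learning rounds cost at most a constant times this. By Lemma 5, there are $O(T^{1/3})$ signaling rounds, and each costs at most $M$.

**Lower bound.** Lemma 12 gives $R\ge c\sqrt{MT}$, which suffices when $T>M^3$. Assume $T\le M^3$. We show that $R\ge cMT^{1/3}$.

Take $N=T$ in the definition of $I_{g,k}$, and set
$$\Delta=\min\Big\{\frac14,\sqrt{\frac{G}{8C_0RT}}\Big\}.$$
Use the prior with $\theta_{g,0}=0$ and with the entries $\vartheta_g=\theta_{g,1}$ independent and uniform on $[-\Delta,\Delta]$.

Differentiating the Gaussian density of the tapes gives
$$\frac{\partial}{\partial\vartheta_g}P_\theta(\Pi=\pi)=\sqrt T\;\mathbb E\Big[\mathbf 1\{\Pi=\pi\}\sum_mW_{g,1}^m\Big].$$
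By Lemma 15 with $f(w)=w$, the absolute values of these derivatives sum over $\pi$ to at most $\sqrt{2TI_{g,1}(\theta)}$.

Fix the coordinates other than $\vartheta_g$. For every $v\in[0,\Delta]$, the laws of $\Pi$ at $\vartheta_g=v$ and $\vartheta_g=-v$ are then within total variation distance
$$\gamma_g=\frac12\int_{-\Delta}^{\Delta}\sqrt{2TI_{g,1}(\theta)}\,d\vartheta_g .$$
By Jensen's inequality and (12), the average of $\gamma_g$ over $g$ and the other coordinates is at most $\Delta\sqrt{2TC_0R/G}\le1/2$.

The regret is at least
$$\sum_g\mathbb E\big[\vartheta_g^+(T-N_{g,1})+\vartheta_g^-N_{g,1}\big].$$
The values of the $g$-th term at $\vartheta_g=v$ and $\vartheta_g=-v$ sum to at least $vT(1-\gamma_g)$. Since $\mathbb E|\vartheta_g|=\Delta/2$, averaging over the prior gives $R\ge G\Delta T/8$.

If $\Delta=1/4$, then $R\ge GT/32$. Otherwise $R^3\ge G^3T/(512C_0)$. In both cases $R\ge cMT^{1/3}$. $\square$

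## D Proofs for the Joint Arm Problem

### D.1 Proof of Proposition 9

**Proof:** Run Algorithm 1 with block averages and $\epsilon=\tau^{-1/2}$. By induction, all players hold the same state and know the joint action, so no signaling is needed. SubGaussianity gives $\mathbb Ee_{i,j}^4\le C4^{-j}=C\epsilon^4x_j^2$. Lemma 2 then gives regret $O(MK+M\sqrt{KT})=O(M\sqrt{KT})$. The lower bound is in Lemma 12. $\square$

### D.2 Proof of Theorem 10

**Proof:** **Upper bound.** By (4), $MT\epsilon=\sqrt{MKT}+M(K^2T/\ell)^{1/3}$, and $\ell\asymp\log(K+1)$. Each signaling round costs at most $M$. Lemmas 2, 4 and 5 therefore give (5).

**Setup for the lower bound.** Lemma 12 gives the first and last terms of (6). If $T>M^3K$, then $\Psi\le C\sqrt{MKT}$ and (6) follows. So assume $T\le M^3K$.

Use the planted prior with $N=\lfloor3T/(2q)\rfloor$ and
$$\Delta^2=c_1\frac KT\min\Big\{\frac1{\log M},\frac{MK}{R\log q}\Big\},\tag{13}$$
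where $c_1$ is a small absolute constant. Put $\delta=\Delta\sqrt N$, so that $\delta^2\le3T\Delta^2/(2K)$. For small enough $c_1$ we have $\Delta\le1/4$ and $\delta^2\log(24M)\le1/8$.

We claim that $\bar\beta\le1/6$. This is immediate if $N=0$, so let $N\ge1$. Fix $g$, $k$ and a $\theta$ whose row $g$ is zero. Write $W^m=W^m_{g,k}$, and take expectations under $P_\theta$.

**Truncation.** The density of $Q=Q_{\theta,g,k}$ with respect to $P_\theta$ is $\prod_me^{\delta W^m-\delta^2/2}$. Set
$$z=\delta+\sqrt{2\log(24M)},\qquad\phi(w)=e^{\delta\min\{w,z\}-\delta^2/2},\qquad\kappa=\mathbb E\phi(W^1).$$
Then $0\le1-\kappa\le\Pr(\mathcal N(\delta,1)>z)\le1/(24M)$.

Let $Q'$ have density $\prod_m(\phi(W^m)/\kappa)$. Both $Q$ and $Q'$ are products over the players. Their $m$-th factors both have density at least $\phi(W^m)$, so these factors are within total variation distance $1-\kappa$. Hence $\mathrm{TV}(Q,Q')\le1/24$.

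The function $f=\phi/\kappa-1$ has mean zero. Its Lipschitz constant is
$$\delta e^{\delta z-\delta^2/2}/\kappa\le\tfrac{48}{47}e^{0.52}\delta\le2\delta.$$
With $Z_m$ as in Lemma 15, we obtain $V:=\mathbb E\sum_mZ_m^2\le8\delta^2I_{g,k}(\theta)$.

**Comparing transcripts.** By Lemma 13, the likelihood ratio of $\Pi$ under $Q'$ relative to $P_\theta$ is $\Lambda=\prod_m(1+Z_m)$. We claim that
$$(1-\Lambda)^+\le\Big|\sum_mZ_m\Big|+4\sum_mZ_m^2.$$
This is clear if $\sum_mZ_m^2>1/4$. Otherwise every $|Z_m|\le1/2$, and the claim follows from $1-\Lambda\le-\log\Lambda$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

By Lemma 15, the total variation distance $\mathbb E(1-\Lambda)^+$ is thus at most $\min\{1,\sqrt V+4V\}\le3\sqrt V$. Adding the truncation error gives
$$\beta_{g,k}(\theta)\le\frac1{24}+9\delta\sqrt{I_{g,k}(\theta)}.$$

**Averaging.** Each row is zero with probability $1/2$. So Jensen's inequality and (12) give
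$$\bar\beta\le\frac1{24}+9\delta\sqrt{\frac{2C_0R\log q}{Gq}}.$$
By (13) and $Gq\ge MK/3$, the last term is at most $27\sqrt{C_0c_1}$. For small enough $c_1$ this proves $\bar\beta\le1/6$, and Lemma 11 gives $R\ge M\Delta T/144$.

If the first entry attains the minimum in (13), then $R\ge cM\sqrt{KT/\log M}$. If the second does, then $R^3\ge cM^3K^2T/\log q$, that is, $R\ge c\Psi$. This proves (6).

**Comparing the bounds.** We have $\Psi=MK(\tau/\log q)^{1/3}$ and $M\sqrt{KT/\log M}=MK\sqrt{\tau/\log M}$. The ratio of the first quantity to the second is
$$\Big(\frac{\log^3M}{\tau\log^2q}\Big)^{1/6}.$$
It is bounded by an absolute constant under either stated condition on $T$. For every $\tau$,
$$\Psi=\Big(\frac{\log M}{\log q}\Big)^{1/3}MK\Big(\frac\tau{\log M}\Big)^{1/3}\le\Big(\frac{\log M}{\log q}\Big)^{1/3}\max\Big\{MK,\ M\sqrt{\frac{KT}{\log M}}\Big\},$$
which gives the last statement. $\square$
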